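\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{charter}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\musc}{\mu_{\mathsf{sc}}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\Tr}{Tr}
\let\tilde\widetilde

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Semicircular law with a few independent entries by sorting]
{Semicircular law with a few independent entries:\\ a proof by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fill each row of an $n\times n$ matrix with the same $n$ independent random
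variables of mean $0$ and variance $1$, shuffling every row uniformly and
independently. Banerjee and Talukdar showed that, if the moments of each order
are uniformly bounded, the empirical spectral distribution of the symmetrized
and rescaled matrix converges weakly in probability to the semicircular law. We
give a short proof with no moment computations. The shuffles are generated by
sorting the rows of an i.i.d.\ matrix, and the law of large numbers then reduces
the statement to Wigner's theorem for i.i.d.\ entries. In place of the moment
bounds, the proof needs only uniform integrability of the squares of the
variables.
\end{abstract}

\keywords{Semicircle law, patterned random matrices, ranks, coupling}

\maketitle

\section{Introduction}
Wigner's theorem \cite{Wig55,Wig58} concerns a symmetric $n\times n$ matrix
whose entries on and above the diagonal are i.i.d.\ with mean $0$ and variance
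$1$. After division by $\sqrt n$, its empirical spectral distribution (ESD)
approaches the semicircular law
\[
    \musc(dx)=\frac{1}{2\pi}\sqrt{4-x^2}\;\bbI(|x|\le 2)\,dx .
\]
Such a matrix contains about $n^2/2$ independent variables. Toeplitz and Hankel
matrices contain only $O(n)$, and their limiting spectral distributions (LSDs)
have unbounded support; see \cite{Bos18}. Bose asked whether having $O(n)$
independent variables forces this behavior. Banerjee and Talukdar \cite{BT26}
showed that it does not. They place the same $n$ standardized variables, with
uniformly bounded moments of each order, in every row in a uniformly random
order, and prove that the symmetrized matrix has a semicircular LSD.

Their proof has two layers. The first is a theorem of Hochst\"attler, Kirsch and
Warzel \cite[Theorem~5]{HKW16}, which extends the moment method to approximately
uncorrelated entries through a count of the simple edges of Eulerian graphs. The
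second is a verification of its hypotheses, in which mixed moments of all orders
are bounded by summing over set partitions. We know of no other proof. A related
earlier result is Chatterjee's semicircular law for matrices with exchangeable
entries \cite[Theorem~1.3]{Cha06}, proved by Lindeberg replacement and Gaussian
interpolation. It does not apply as stated, since the entries here are not
exchangeable.

This note replaces both layers by one observation. Take a matrix with i.i.d.\
entries, and in each row arrange our $n$ variables in the same relative order as
the entries of that row, breaking ties at random. This produces independent
uniform shuffles, as the model requires. On the other hand, two large samples
from the same distribution are close to each other once they are put in the same
order. So the shuffled matrix is a small perturbation of the i.i.d.\ matrix, and
Wigner's theorem applies. The argument uses no result about matrices with
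dependent entries and no moment beyond the second.

The ingredients are classical. Realizing a uniform permutation by the ranks of
i.i.d.\ uniform variables, in order to approximate permuted numbers by
independent ones in mean square, is H\'ajek's method for permutation central
limit theorems \cite{Haj61}; see also \cite[Chapter~13]{vdV98}. Step~2 below is
a version of his approximation, which we prove by the quantile argument familiar
from Skorokhod's representation theorem. Transferring an LSD by the
Hoffman--Wielandt inequality is also standard \cite[Section~2.1.5]{AGZ10}. Our
contribution is to notice that H\'ajek's coupling, applied row by row, removes
all the dependence in this model.

\section{The model}\label{sec:model}
Write $[n]=\{1,\dots,n\}$ and let $\cS_n$ be the group of permutations of $[n]$.
For each $n$, let $\xi=(\xi_1,\dots,\xi_n)$ have independent real coordinates of
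mean $0$ and variance $1$. Their laws may differ from each other and may depend
on $n$. Let $\Phi=(\Phi_1,\dots,\Phi_n)$ consist of independent uniform elements
of $\cS_n$, independent of $\xi$. As in \cite{BT26}, put
\begin{equation}\label{eq:model}
    Y_{ij}:=\xi_{\Phi_i(j)},\qquad
    X_{ij}:=\frac{Y_{ij}+Y_{ji}}{\sqrt2},\qquad
    \tilde X_n:=\frac{1}{\sqrt n}\,(X_{ij})_{i,j\in[n]} .
\end{equation}
Our only further assumption is that the squares are uniformly integrable:
\begin{equation}\label{eq:UI}
    \lim_{K\to\infty}\ \sup_{n}\ \max_{k\in[n]}\
    \bbE\big[\xi_k^2\,\bbI(|\xi_k|>K)\big]=0 .
\end{equation}
The assumption in \cite{BT26} is that $M_r:=\sup_{n,k}\bbE|\xi_k|^r<\infty$ for
every $r$. It implies \eqref{eq:UI}, because the expectation there is at most
$M_3/K$. Condition \eqref{eq:UI} also holds whenever all the $\xi_k$ have one
fixed law of mean $0$ and variance $1$.

\section{Preliminaries}
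The ESD of a real symmetric $n\times n$ matrix $A$ with eigenvalues
$\lambda_1(A)\ge\dots\ge\lambda_n(A)$ is
$\mu_A:=\frac1n\sum_{i}\delta_{\lambda_i(A)}$. We compare probability measures
on $\bbR$ in the bounded-Lipschitz distance
\[
    \dBL(\mu,\nu):=\sup\left\{\left|\int f\,d\mu-\int f\,d\nu\right| :
    \|f\|_\infty\le1,\ \mathrm{Lip}(f)\le1\right\}.
\]
Random measures $\mu_n$ converge to $\musc$ weakly in probability exactly when
$\dBL(\mu_n,\musc)\to0$ in probability.

We use two textbook facts about matrices. The first is the Hoffman--Wielandt
inequality \cite[Lemma~2.1.19]{AGZ10}: real symmetric $n\times n$ matrices $A,B$
satisfy $\sum_i(\lambda_i(A)-\lambda_i(B))^2\le\Tr (A-B)^2$. Together with the
Cauchy--Schwarz inequality, it gives
\begin{equation}\label{eq:HW}
    \dBL(\mu_A,\mu_B)^2
    \le\Big(\frac1n\sum_{i}|\lambda_i(A)-\lambda_i(B)|\Big)^2
    \le\frac1n\sum_{i,j}(A_{ij}-B_{ij})^2 .
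\end{equation}
The second is Wigner's theorem for i.i.d.\ entries
\cite[Theorems~2.1.1 and~2.1.21]{AGZ10}.

\begin{theorem}[Wigner's theorem]\label{thm:wigner}
Let $(W_{ij})_{1\le i\le j<\infty}$ be independent centered real random
variables, and set $W_{ji}:=W_{ij}$. Suppose that those with $i<j$ have a common
law of variance $1$, and those with $i=j$ have a common law of finite variance.
Then the ESD of $\tilde W_n:=n^{-1/2}(W_{ij})_{i,j\in[n]}$ converges weakly in
probability to $\musc$.
\end{theorem}

\section{Main results}
The following statement contains \cite[Theorem~4.1]{BT26}.

\begin{theorem}[LSD of $\tilde X_n$]\label{thm:main}
In the model of Section~\ref{sec:model}, under \eqref{eq:UI}, the measures
$\mu_{\tilde X_n}$ converge to $\musc$ weakly in probability. In particular,
this holds when $M_r<\infty$ for every $r$.
\end{theorem}

As in \cite[Corollary~4.1]{BT26}, the conclusion persists for most fixed choices
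of the permutations. For such a choice, $\xi_1,\dots,\xi_n$ are the only source
of randomness.

\begin{corollary}[Conditional LSD]\label{cor:conditional}
Under the same assumptions, there are sets $A_n\subseteq\cS_n^{\,n}$ with
$|A_n|/(n!)^n\to1$ such that, for every $\varepsilon>0$,
\[
    \max_{\phi\in A_n}\
    \bbP\big[\dBL(\mu_{\tilde X_n},\musc)>\varepsilon \,\big|\, \Phi=\phi\big]
    \longrightarrow 0 .
\]
\end{corollary}

\section{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
    \widehat F_n(t):=\frac1n\,\#\{k\in[n]:\xi_k\le t\},\qquad
    F_n(t):=\bbE\widehat F_n(t).
\]
The distributions $F_n$ have second moment $1$, so they are tight. It suffices
to show that every subsequence has a further subsequence along which the
conclusion holds. We may therefore take all limits along a subsequence on which
$F_n$ converges weakly to a distribution function $F$. (If the $\xi_k$ have one
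fixed law, then $F_n=F$ and no subsequence is needed.)

\medskip\noindent\textbf{Step 1: the coupling.}
Let $(U_{ij})_{i,j\ge1}$ be i.i.d.\ uniform on $(0,1)$ and independent of all
the $\xi$'s. For $j\in[n]$, let $R_i(j):=\#\{k\in[n]:U_{ik}\le U_{ij}\}$ be the
rank of $U_{ij}$ in its row. Then $R_1,\dots,R_n$ are independent uniform
permutations. Let $\sigma\in\cS_n$ sort $\xi$, so that
$\xi_{\sigma(1)}\le\dots\le\xi_{\sigma(n)}$, with ties broken by index. Given
$\xi$, the permutations $\sigma\circ R_i$ are again independent and uniform. So
we may realize the model with $\Phi_i:=\sigma\circ R_i$. We shall compare
\[
    Y_{ij}=\xi_{\sigma(R_i(j))}
    \qquad\text{with}\qquad
    Z_{ij}:=\inf\{t:F(t)\ge U_{ij}\}.
\]
The $Z_{ij}$ are i.i.d.\ with distribution $F$ and do not depend on $n$. By
symmetry, the pairs $(Y_{ij},Z_{ij})$, $i,j\in[n]$, all have the same law.

\medskip\noindent\textbf{Step 2: $Y_{11}\to Z_{11}$ in $L^2$.}
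By construction, for every real $t$,
\begin{equation}\label{eq:key}
    Y_{11}\le t\iff \frac{R_1(1)}{n}\le\widehat F_n(t),
    \qquad\qquad
    Z_{11}\le t\iff U_{11}\le F(t).
\end{equation}
Fix a countable dense set $T\subseteq\bbR$ of continuity points of $F$. Almost
surely, for all $t\in T$,
\[
    \frac{R_1(1)}{n}\to U_{11},\qquad
    \widehat F_n(t)\to F(t),\qquad
    U_{11}\ne F(t).
\]
The first limit is the strong law of large numbers, applied conditionally on
$U_{11}$. The second follows from $F_n(t)\to F(t)$, Hoeffding's bound
$\bbP[|\widehat F_n(t)-F_n(t)|>\varepsilon]\le2e^{-2n\varepsilon^2}$ and the
Borel--Cantelli lemma. On this almost sure event, \eqref{eq:key} shows that for
each $t\in T$ we have $\bbI(Y_{11}\le t)=\bbI(Z_{11}\le t)$ for all large $n$.
Since $T$ is dense, $Y_{11}\to Z_{11}$ almost surely.

The law of $Y_{11}=\xi_{\Phi_1(1)}$ is the average of the laws of
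$\xi_1,\dots,\xi_n$. By \eqref{eq:UI}, the variables $Y_{11}^2$ are therefore
uniformly integrable as $n$ varies, and the convergence also holds in $L^2$. In
particular, $Z_{11}$ has mean $0$ and variance $1$, because $Y_{11}$ does.

\medskip\noindent\textbf{Step 3: comparison of the spectra.}
The variables $W_{ij}:=(Z_{ij}+Z_{ji})/\sqrt2$ satisfy the hypotheses of
Theorem~\ref{thm:wigner}, so $\dBL(\mu_{\tilde W_n},\musc)\to0$ in probability.
Also, $(X_{ij}-W_{ij})^2\le(Y_{ij}-Z_{ij})^2+(Y_{ji}-Z_{ji})^2$. Hence
\eqref{eq:HW} and Steps 1 and 2 give
\begin{equation}\label{eq:compare}
    \bbE\big[\dBL(\mu_{\tilde X_n},\mu_{\tilde W_n})^2\big]
    \le\frac1{n^2}\sum_{i,j\in[n]}\bbE(X_{ij}-W_{ij})^2
    \le2\,\bbE(Y_{11}-Z_{11})^2\longrightarrow0 .
\end{equation}
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conditional}]
Following \cite{BT26}, we use Markov's inequality. Put
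$D_n:=\dBL(\mu_{\tilde X_n},\musc)$ and $e_n:=\bbE D_n$. Since $0<D_n\le2$,
Theorem~\ref{thm:main} gives $0<e_n\to0$. Let
\[
    A_n:=\big\{\phi\in\cS_n^{\,n}:\bbE[D_n\mid\Phi=\phi]\le\sqrt{e_n}\big\}.
\]
Then $|A_n|/(n!)^n\ge1-\sqrt{e_n}$, and
$\bbP[D_n>\varepsilon\mid\Phi=\phi]\le\sqrt{e_n}/\varepsilon$ for every
$\phi\in A_n$.
\end{proof}

\begin{remark}
The comparison \eqref{eq:compare} does not use Theorem~\ref{thm:wigner}. When
the $\xi_k$ are standard Gaussian, $\tilde W_n$ is the Gaussian orthogonal
ensemble. So Theorem~\ref{thm:main} in turn implies Wigner's theorem for that
ensemble.
\end{remark}

\begin{remark}
Condition \eqref{eq:UI} cannot simply be dropped. Let $\xi_1,\xi_2,\dots$ be
independent, with $\xi_k=\pm k$ with probability $1/(2k^2)$ each and $\xi_k=0$
otherwise. These have mean $0$ and variance $1$, but almost surely only finitely
many are nonzero. Thus
$\int x^2\,d\mu_{\tilde X_n}\le\frac2n\sum_{k\le n}\xi_k^2\to0$ almost surely,
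and the LSD is $\delta_0$.
\end{remark}

\end{document}
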